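# The memory capacity of optimally wired simplicial Hopfield networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A simplicial Hopfield network attaches weights to sets of neurons. Suppose we may use $M$ sets, each containing at most $k$ of the $N$ neurons. How many uniformly random patterns can be stored if the sets and their real weights are chosen as well as possible? We prove that the answer is $\Theta\big((Mk/N)\ln(eN/k)\big)$, provided $N^{3/2}\le M\le N^d$ for a fixed $d$ and $k$ exceeds a constant depending on $d$. Storage here means exact recall from every cue with at most $N/30$ errors, when neurons are updated one at a time in cyclic order. Our networks have no hidden neurons and no spurious stable states. With no bound on $k$, the capacity is $\Theta(M)$ and recall succeeds in every asynchronous order. In contrast, if the sets are fixed before the patterns are seen, then no topology and no choice of weights stores more than $O\big((M/N)\min(k,\ln N)\big)$ patterns. With as many weights as a pairwise network and sets of any size, pattern-dependent wiring therefore stores $\Theta(N^2)$ patterns, while every fixed wiring stores $O(N\ln N)$. We prove that these networks exist, but do not give an efficient learning rule.

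## 1 Introduction

A Hopfield network (Hopfield, 1982) recalls a memory by descending an energy function from a corrupted cue. With $N$ neurons and Hebbian pairwise weights, it holds about $0.14N$ random patterns if small errors are tolerated (Amit et al., 1985). It holds on the order of $N/\ln N$ patterns exactly (McEliece et al., 1987), and then corrects a linear number of arbitrary errors (Komlós & Paturi, 1988). No pairwise weights hold more than about $2N$ patterns (Cover, 1965; Gardner, 1988). Connections among $k$ neurons raise the capacity to order $N^{k-1}$ (Baldi & Venkatesh, 1987; Newman, 1988; Krotov & Hopfield, 2016; Demircigil et al., 2017), but use on the order of $N^k$ weights. In these models, and in randomly diluted ones (Löwe & Vermet, 2011; Sugawara & Hukushima, 2026), $M$ weights buy at most a constant multiple of $M/N$ patterns.

Burns & Fukai (2023) asked what setwise connections achieve when $M$ is held fixed. They placed $\binom N2$ Hebbian weights on random simplices of several dimensions, and found in simulations that these networks recall better than the pairwise one. They attributed the gain to topology, although the Betti numbers they measured explained little of it. They left open what a better selection of simplices could do, in particular one adapted to the memories.

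There is earlier evidence that such selection matters. Poirazi & Mel (2001) estimated the capacity of a dendritic neuron by counting its possible wirings. Pruning pairwise connections is known to gain a logarithmic factor per remaining synapse (Mimura et al., 2003; Knoblauch et al., 2010). Much larger capacities are known for specially structured patterns (Hillar & Tran, 2018; Chaudhuri & Fiete, 2019), and Lucas & Krotov (2026) learn such structure by keeping only large higher-order Hebbian weights. Random patterns have no structure to exploit. To the best of our knowledge, no Hopfield network without hidden neurons was known to correct a linear number of arbitrary errors in them while beating $M/N$ by more than a logarithmic factor.

We determine the optimum up to constant factors. All of our results concern independent uniform patterns, $N^{3/2}\le M\le N^d$ weighted simplices, and the correction of any $N/30$ errors. Our main contributions are:

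- *We find the capacity under the best choice of simplices.* For simplices with at most $k$ vertices, where $k\ge k_0(d)$, and cyclic asynchronous updates, it is $\Theta\big((Mk/N)\ln(eN/k)\big)$. It is attained without spurious stable states.
- *We store a constant number of whole patterns per weight.* For simplices of unrestricted dimension the capacity is $\Theta(M)$, in every asynchronous update order.
- *We show that weights cannot substitute for wiring.* On any complex chosen independently of the patterns, arbitrary real weights store $O\big((M/N)\min(k,\ln N)\big)$ patterns.

## 2 Simplicial Hopfield networks

### 2.1 Simplicial complexes

A simplicial complex on $[N]$ is a family of subsets, called simplices, which contains every subset of each of its members. The *degree* of a simplex is its number of vertices. Following Burns & Fukai (2023), we allow simplices to have weight zero and count only the others.

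A *wiring* is the family $W$ of non-empty simplices which may carry a weight. Its *size* is $|W|$, and its *degree* is the largest degree of a member. The underlying complex is the downward closure of $W$. Weights on single vertices act as thresholds and are counted like any other.

### 2.2 Model

For a state $x\in\{\pm1\}^N$, write $x_\sigma=\prod_{i\in\sigma}x_i$, and write $x[A]$ for the restriction of $x$ to $A\subseteq[N]$. A *network* is a wiring with real weights $w(\sigma)$. Its energy is

$$E(x)=-\sum_{\sigma\in W}w(\sigma)\,x_\sigma .$$

Updating neuron $i$ sets $x_i$ to the sign of its local field $\sum_{\sigma\ni i}w(\sigma)x_{\sigma\setminus i}$, and leaves it unchanged if the field is zero. Thus a neuron flips exactly when this lowers $E$. A state is *stable* if no neuron would flip.

An *update order* is a sequence of neurons in which each appears infinitely often. The *cyclic order* is $1,2,\dots,N,1,2,\dots$. In any order, the network reaches a stable state after finitely many flips.

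The patterns $\xi^1,\dots,\xi^P$ are independent and uniform in $\{\pm1\}^N$. A network *recalls $\xi$ from radius $r$* if it ends at $\xi$ from every state within Hamming distance $r$ of $\xi$. This implies that $\xi$ is *$r$-isolated*, meaning

$$E(\xi)<E(x)\qquad\text{whenever }0<\operatorname{dist}(x,\xi)\le r .$$

Our upper bounds use only isolation. They therefore apply to any retrieval procedure whose moves lower the energy, however long it runs.

### 2.3 Theoretical memory capacity

Fix an integer $d\ge2$ and put $k_0=2000d$. Constants may depend on $d$ and on nothing else. "With high probability" means with probability tending to one as $N\to\infty$.

**Pattern-dependent wiring.** Our main result is the following.

**Theorem 2.1 (Capacity of optimally wired networks).** *There are constants $c,C>0$ with the following property. Let $N^{3/2}\le M\le N^d$ and $k_0\le k\le N$, and put*

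$$P_*=\frac{Mk}{N}\ln\frac{eN}{k}.$$

*(i) If $P\le cP_*$, then with high probability there is a network of size at most $M$ and degree at most $k$ whose stable states are exactly the $P$ patterns. In the cyclic order, it recalls every pattern from radius $N/30$, using $O(NP)$ flips. If $k=N$, the network can be chosen to do so in every update order.*

*(ii) If $P\ge CP_*$, then with high probability no network of size at most $M$ and degree at most $k$ makes all the patterns $N/30$-isolated.*

Naming one simplex of degree at most $k$ takes about $k\ln(eN/k)$ nats. The theorem says that a constant fraction of this information can be turned into error-correcting memory.

**Fixed wiring.** Real weights have unlimited precision, so one might expect them to hold as much information as the wiring. They do not.

**Theorem 2.2 (Capacity of any fixed wiring).** *There is a constant $C$ with the following property. Let $N^{3/2}\le M\le N^d$ and $1\le k\le N$. Let $W$ be a wiring of size at most $M$ and degree at most $k$, independent of the patterns. If $P\ge C(M/N)\min(k,\ln N)$, then with high probability no real weights on $W$ make all the patterns $N/30$-isolated.*

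The bound involving $k$ follows from Cover (1965). The bound involving $\ln N$, and Theorem 2.1(ii), follow from the next lemma. Whatever weights are used to store the patterns, the Hebbian weights and a set of noisy cues already determine those patterns. The argument adapts Chow's (1961) proof that a threshold function is determined by its first moments.

**Lemma 2.3 (Counting bound).** *Let $\mathcal W$ be a fixed family of wirings of size at most $M$, and let $|B_r|$ be the number of states in a Hamming ball of integer radius $r$. The probability that some real weights on some $W\in\mathcal W$ make all $P$ patterns $2r$-isolated is at most*

$$|\mathcal W|\,(P+1)^M\,|B_r|^{-P}.$$

For every $k\ge k_0$, the capacity in Theorem 2.1 exceeds the bound in Theorem 2.2 by a factor of order at least $\ln N$. Table 1 shows two cases at the budget used by Burns & Fukai (2023). All proofs are in Appendix A.

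*Table 1: Number of patterns which can be recalled from radius $N/30$ in the cyclic order, with $M=\binom N2$ weights.*

| Degree | Any fixed wiring, any weights | Best pattern-dependent wiring |
|---|---|---|
| constant $k\ge k_0$ | $O(N)$ | $\Theta(N\ln N)$ |
| unrestricted | $O(N\ln N)$ | $\Theta(N^2)$ |

## 3 Construction

Our network borrows two thirds of its neurons as workspace and protects the rest of the cue. It then examines the memories one by one until it finds a match, and finally restores the workspace. Carrying out a computation by energy descent is a known idea (Schäffer & Yannakakis, 1991; Orponen, 1996). Here it must be done without extra neurons, from adversarial initial states, and with the data held in the choice of simplices.

### 3.1 Reading memories from simplices

Polynomials are multilinear functions on a cube, and their *terms* are their non-zero coefficients. Put $\ell=k-5$ and

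$$\beta(n)=\ln\sum_{j\le\ell}\binom nj,\qquad b=\beta(N).$$

The function $\beta$ is increasing and subadditive, and $\beta(n)\le n$. For $n\ge\ell$ we have $\beta(n)=\Theta(\ell\ln(en/\ell))$. In particular, $P_*=\Theta(Mb/N)$.

In the next two lemmas, $N$ is large, $N^{1/10}\le n\le N$ and $1\le Q\le N^d$. The *keys* $a^1,\dots,a^Q$ are independent and uniform in $\{\pm1\}^n$.

**Lemma 3.1 (Interpolants and tables).** *Each of the following holds with probability at least $1-N^{-4}$.*

*(i) Every real function on the keys agrees with a polynomial of degree at most $\ell$ with at most $Q$ terms.*

*(ii) Given signs $\phi_1,\dots,\phi_Q$ independent of the keys, there is a polynomial $g$ of degree at most $\ell$, with $O(Q/\beta(n)+\ln^2N)$ terms, such that $|g(a^\nu)-\phi_\nu|\le1/10$ for all $\nu$.*

We call the polynomial in (i) an *interpolant* and the one in (ii) a *table*. A table outputs about $\beta(n)$ bits per term. We have no control over its values away from the keys, so we also need to recognise the keys exactly.

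**Lemma 3.2 (Guards).** *With probability at least $1-N^{-2}$, there is a non-negative polynomial which vanishes exactly at the keys, has degree at most $\ell+1$, and has $O(QN/b+N^{7/5})$ terms.*

We call this a *guard*. An empty set of keys has guard $1$ and table $0$.

### 3.2 The network

Let $s=\lceil(d+1)\log_2N\rceil$. Neurons $1,\dots,s+1$ are *switches*. Switch $i$ is *on* if $t_i=(1-x_i)/2$ equals $1$. The next three neurons encode a *phase* $z\in\{0,1\}^3$. The remaining neurons form blocks $A,U,V$ with $|U|=|V|=n\le|A|\le n+2$. Every one of these neurons starts with the value given by the cue and must end with the value given by the pattern.

Split $A$ into $\lceil|A|/20\rceil$ groups of at most 20 neurons. Let $\omega(x)$ be the number of groups whose product is $-1$. This is a polynomial of degree at most 20.

Draw independent uniform *addresses* $u^0,\dots,u^P\in\{\pm1\}^U$ and $v^0,\dots,v^{P-1}\in\{\pm1\}^V$. Up to an additive constant, the energy is

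$$E=\sum_{i=1}^{s+1}\lambda^i\,t_i\,E_i+\lambda^{s+2}E_{\rm reset},\qquad E_i=\Lambda\gamma_i+H_i. \tag{1}$$

Here $\gamma_i\ge0$, and *level* $i$ is *active* at states where $\gamma_i=0$. We will have $H_i<0$ at these states. We choose $\Lambda$ so large that $E_i>0$ at all other states.

We then choose $\lambda>0$ so small that any two states are compared by the first summand of (1) in which they differ. This is possible because there are finitely many states.

**Memory levels ($i\le s$).** The *class* of a pattern is its first neuron with value $-1$. Take as keys the strings $\xi^\mu[A]$ for patterns of class $i$, and let $\gamma_i(x[A])$ be their guard. For each $j>i$ outside $A$, let $g_{ij}$ be a table with $g_{ij}(\xi^\mu[A])\approx\xi^\mu_j$. Put

$$H_i=-1-\frac1{2N}\sum_{j>i,\ j\notin A}x_j\,g_{ij}(x[A]).$$

**Search level ($i=s+1$).** Take tables $g_j$ with

$$\begin{aligned}
g_j(u^\nu)&\approx\xi^\nu_j &&(j\in A,\ 1\le\nu\le P),\\
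g_j(u^\nu)&\approx v^\nu_j &&(j\in V,\ 1\le\nu<P),\\
g_j(v^\nu)&\approx u^{\nu+1}_j &&(j\in U,\ 0\le\nu<P).
\end{aligned}$$

Take an interpolant $\vartheta$ with $\vartheta(u^\nu)=\vartheta_0$ for $1\le\nu<P$ and $\vartheta(u^P)=-2$. Define

$$D=\frac1{|A|}\sum_{j\in A}x_jg_j(x[U])-\vartheta(x[U]),$$

$$D_V=\frac1n\sum_{j\in V}x_jg_j(x[U]),\qquad D_U=\frac1n\sum_{j\in U}x_jg_j(x[V]).$$

The quantity $D$ tests whether the cue matches the memory at the current address. The value $-2$ makes the last memory a default answer.

Choose $\vartheta_0\in(0.46,0.55)$ so that $D\neq0$ at all states with $x[U]\in\{u^1,\dots,u^P\}$. Choose $\eta\in(0,1)$ with $2\eta<|D|$ at all those states. The search level is then given by Table 2.

*Table 2: The search level. It is never active in the three unlisted phases.*

| Phase | $z$ | Active when | $H_{s+1}$ |
|---|---|---|---|
| test | 000 | $x[U]=u^\nu$, $1\le\nu\le P$, $\omega=0$ | $-40\nu$ |
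| write | 001 | $x[U]=u^\nu$, $1\le\nu\le P$ | $-40\nu-D$ |
| copy | 100 | $x[U]=u^\nu$, $1\le\nu<P$, $\omega=0$ | $-40\nu+D-\eta D_V$ |
| hold | 110 | $x[V]=v^\nu$, $1\le\nu<P$, $\omega=0$ | $-40\nu-10$ |
| step | 010 | $x[V]=v^\nu$, $0\le\nu<P$, $\omega=0$ | $-40\nu-20-D_U$ |

To turn Table 2 into polynomials, compute $\nu$ by an interpolant on the addresses. Express each activity condition by a guard for the listed addresses, adding $\omega$ where required. In the unlisted phases, use guard $1$ and $H_{s+1}=0$. Multiply each row by the indicator of its phase and sum the rows. This gives $\gamma_{s+1}$ and $H_{s+1}$.

**Reset energy.** Put

$$E_{\rm reset}=\omega(x)+\operatorname{dist}\big((z,x[U],x[V]),\,(010,u^0,v^0)\big).$$

**Unrestricted degree.** If $k=N$, we make one change. Let $o_i=(1-\prod_{j>i}x_j)/2$, and replace $\Lambda\gamma_i$ by $\Lambda\gamma_i(1+\Lambda'o_i)$. Choose $\Lambda'$, before $\lambda$, so large that among states where level $i$ is inactive, $E_i$ is always larger when $o_i=1$ than when $o_i=0$. This freezes the cue until the switches have been corrected, whatever the update order.

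## 4 Discussion

Theorems 2.1 and 2.2 make precise a sense in which topology can contribute more than parameters. A complex fixed in advance, whatever its homology, exceeds $M/N$ by at most a logarithmic factor. A complex adapted to the memories can exceed it by a factor of order $N$. No information is created here. The $NP$ bits are held in which neurons belong to which simplices, and counting weights overlooks them.

**Precision of weights.** Feed-forward networks can memorise many examples by packing many bits into each weight (Vardi et al., 2022). Lemma 2.3 limits this strategy in our setting. If every cue in a ball must descend to its centre, a weight contributes at most $\log_2(P+1)$ bits of error correction.

**Improvements and extensions.** Our construction establishes what is possible and is not proposed as a biological model. Its weights differ greatly in magnitude, its recall is a sequential search, and we give no efficient way to find its simplices. The constant $k_0$ is large, so Theorem 2.1(i) does not cover triangles or tetrahedra. We also do not treat synchronous updates.

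**Further analytic studies.** For $k<N$, our proof of recall requires the $O(\ln N)$ switches to be updated first and in order. After that, any order works. We do not know whether this requirement can be removed at the same capacity. Nor do we know whether $\min(k,\ln N)$ in Theorem 2.2 can be replaced by a constant.

### Reproducibility statement

This paper uses no simulations. Apart from standard probability inequalities, the proofs use two published results: Cover's count of linear dichotomies and the partial colouring theorem of Lovett & Meka. Both are stated where they are used.

## A Appendix

Throughout, $N$ is sufficiently large in terms of $d$.

### A.1 Proofs of the upper bounds

**Proof of Lemma 2.3.** Draw independent uniform states $y^1,\dots,y^P$. Then draw each $\xi^\mu$ uniformly from the ball of radius $r$ around $y^\mu$. The patterns have the required distribution. Given the $y^\mu$, their tuple is uniform on a set $\Omega$ of size $|B_r|^P$.

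Fix $W\in\mathcal W$. The Hebbian vector $\big(\sum_\mu\xi^\mu_\sigma\big)_{\sigma\in W}$ takes at most $(P+1)^M$ values. Suppose an energy $E$ on $W$ makes every $\xi^\mu$ $2r$-isolated, and suppose $(\zeta^\mu)\in\Omega$ has the same Hebbian vector as $(\xi^\mu)$. By linearity,

$$\sum_\mu E(\zeta^\mu)=\sum_\mu E(\xi^\mu).$$

Since $\operatorname{dist}(\zeta^\mu,\xi^\mu)\le2r$, we have $E(\zeta^\mu)\ge E(\xi^\mu)$, with equality only if $\zeta^\mu=\xi^\mu$. So the two tuples coincide.

Hence at most $(P+1)^M$ tuples in $\Omega$ can be stored on $W$. A union bound over $\mathcal W$ finishes the proof. ∎

**Proof of Theorem 2.1(ii).** By discarding patterns, assume $P=\lceil CP_*\rceil$. Take $r=\lfloor N/60\rfloor$, so that $|B_r|\ge(N/r)^r\ge e^{N/20}$. There are at most $(eN/k)^{kM}$ wirings of size at most $M$ and degree at most $k$.

Since $P_*\le M\le N^d$, we have

$$\ln(P+1)\le(d+1)\ln N\le(d+1)\,k\ln(eN/k).$$

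Lemma 2.3 now bounds the probability by $\exp\big((d+2)NP_*-NP/20\big)$. This tends to zero for $C=40(d+2)$. ∎

**Proof of Theorem 2.2.** Condition on $W$. If $k\ge\ln N$, assume $P=\lceil CM\ln N/N\rceil$ and apply Lemma 2.3 with $\mathcal W=\{W\}$. The probability is at most $\exp\big((d+1)M\ln N-NP/20\big)$, which tends to zero for $C=40(d+2)$.

If $k<\ln N$, choose a neuron $i$ lying in $m\le kM/N$ members of $W$, and condition on the other coordinates of the patterns. Isolation requires

$$\xi^\mu_i\sum_{\sigma\ni i}w(\sigma)\xi^\mu_{\sigma\setminus i}>0\qquad\text{for all }\mu.$$

Any $P$ vectors in $\mathbb R^m$ admit at most $2\sum_{j<m}\binom{P-1}{j}$ strict homogeneous linear dichotomies (Cover, 1965). The signs $\xi^\mu_i$ are uniform, so the probability is at most $\Pr(\mathrm{Bin}(P-1,\tfrac12)<m)$. This tends to zero, since $P\ge3m$ and $P\to\infty$. ∎

### A.2 Proofs for tables and guards

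Write $\|G\|$ for the sum of the absolute values of the coefficients of a polynomial $G$. Put $q=300d$, so that $2q+1\le\ell$.

For $\theta\in[-1,1]^Q$ and a non-empty set $\sigma$, we use the classical Riesz product

$$R_\sigma=\prod_{\nu=1}^Q(1+\theta_\nu a^\nu_\sigma)\ge0 .$$

As $\sigma$ ranges over non-empty sets, the vectors $(a^\nu_\sigma)_{\nu\le Q}$ are uniform and pairwise independent. Moreover,

$$\mathbb ER_\sigma=1,\qquad\mathbb E[R_\sigma a^\nu_\sigma]=\theta_\nu,\qquad\mathbb ER_\sigma^2\le e^{\|\theta\|_2^2}. \tag{2}$$

**Proof of Lemma 3.1(i).** By Hoeffding's inequality, with probability at least $1-N^{-4}$ we have $|a^\mu\cdot a^\nu|\le n^{2/3}$ for all $\mu\ne\nu$. Then

$$|a^\mu\cdot a^\nu/n|^q\le N^{-10d}\qquad(\mu\neq\nu). \tag{3}$$

The matrix with entries $(a^\mu\cdot a^\nu/n)^q$ is therefore invertible. So the monomials of degree at most $q$ span the functions on the keys, and some $Q$ of them form a basis. ∎

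**Proof of Lemma 3.1(ii).** We fit the signs in rounds, using fresh coordinates in each round. Within a round we sample monomials, as in Bruck & Smolensky (1992), with probabilities given by a Riesz product.

Put $\tau=\lceil\log_2\ln N\rceil$. For $1\le t\le\tau$, put $\delta_t=8^{-t}$ and $\epsilon_t=2^{-t}/10$, and choose disjoint sets $J_t\subseteq[n]$ of size $\lfloor n2^{-t}\rfloor$. Let $\beta_t=\beta(|J_t|)$. Subadditivity gives $\beta_t\ge2^{-t-1}\beta(n)$. Since $|J_t|\ge N^{1/20}$ and $\ell\ge k_0-5$, we also have $e^{\beta_t}\ge N^{90d}$.

Start with $y^{(1)}=\phi$. The target $y=y^{(t)}$ of round $t$ will be independent of the coordinates of the keys in $J_t$, and will satisfy $\|y\|_\infty=O(\sqrt{\ln N})$. If $y=0$ we stop. Otherwise put

$$L=\|y\|_\infty+\|y\|_2\sqrt{2/\beta_t},\qquad\theta=y/L,\qquad G(x)=\frac L{|\Sigma|}\sum_{\sigma\in\Sigma}R_\sigma x_\sigma ,$$

where $\Sigma$ consists of the $e^{\beta_t}-1$ non-empty subsets of $J_t$ of size at most $\ell$.

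We have $\|\theta\|_2^2\le\beta_t/2$. By (2) and pairwise independence, the averages of $R_\sigma$ and of $R_\sigma a^\nu_\sigma$ over $\Sigma$ have variance at most $2e^{-\beta_t/2}$. By Chebyshev's inequality, all of them are within $e^{-\beta_t/8}$ of their means, except with probability $2(Q+1)e^{-\beta_t/4}$. Summed over the rounds, this is less than $N^{-4}$. On the remaining event,

$$\|G\|\le2L,\qquad|G(a^\nu)-y_\nu|\le Le^{-\beta_t/8}\le\delta_t\quad\text{for all }\nu .$$

Sample $m_t=\lceil4L^2/\delta_t^2\rceil$ sets $\sigma\in\Sigma$ independently, with probabilities proportional to $R_\sigma$. Let $g_t$ be $\|G\|$ times the average of their monomials. Hoeffding's inequality gives

$$\Pr\big(|g_t(a^\nu)-G(a^\nu)|>u\delta_t\big)\le2e^{-u^2/2}.$$

Hence we can fix a sample, depending only on $G$, $y$ and the coordinates in $J_t$, whose errors $e_\nu=y_\nu-g_t(a^\nu)$ satisfy

$$\sum_\nu e_\nu^4=O(Q\delta_t^4),\qquad\max_\nu|e_\nu|=O(\delta_t\sqrt{\ln N}).$$

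Set $y^{(t+1)}_\nu=e_\nu$ if $|e_\nu|>\epsilon_t$, and $y^{(t+1)}_\nu=0$ otherwise. Then $\|y^{(t+1)}\|_2^2=O(Q\delta_t^4/\epsilon_t^2)$. The constants here do not depend on $t$, and so

$$m_1=O\big(1+Q/\beta(n)\big),\qquad m_{t+1}=O\big(\ln N+8^{-t}Q/\beta(n)\big).$$

Since $\delta_\tau/\epsilon_\tau\le10/\ln^2N$, we have $y^{(\tau+1)}=0$. Thus $g=\sum_tg_t$ has error at most $\sum_t\epsilon_t\le1/10$ at each key. It has at most $\sum_tm_t=O(Q/\beta(n)+\ln^2N)$ terms. ∎

Guards must vanish exactly, which sampling does not ensure. We use the following result instead.

**Partial colouring theorem** (Lovett & Meka, 2015). *Let $f_1,\dots,f_m\in\mathbb R^h$ and $c_1,\dots,c_m\ge0$ satisfy $\sum_je^{-c_j^2/16}\le h/16$. Then some $\zeta\in[-1,1]^h$ has at least $h/2$ coordinates equal to $\pm1$ and satisfies $|\langle\zeta,f_j\rangle|\le c_j\|f_j\|_2$ for all $j$.*

Their statement gives coordinates arbitrarily close to $\pm1$, and this form follows by compactness. Repeated reweighting by partial colourings is a known method of sparsification; see Reis & Rothvoss (2020).

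**Lemma A.1.** *Let $X\subseteq\{\pm1\}^n$ have $Q\ge1$ points, and let $\delta>0$. Suppose $G=1$ on $X$ and $G\le1-\delta$ elsewhere. Then there is a non-negative polynomial vanishing exactly on $X$, of degree at most $\deg G$, with $O(Q+n\|G\|^2/\delta^2)$ terms.*

**Proof.** Put $L=\|G\|$ and fix an integer $m\ge32(Q+2)$. Suppose the current polynomial has norm $L$ and $m'>m$ terms. Let $w_\sigma$ be its $h=\lfloor m'/2\rfloor$ coefficients of smallest absolute value. Each is at most $L/h$ in absolute value.

Apply the partial colouring theorem with:

- threshold $0$ for $(|w_\sigma|)_\sigma$, and for $(w_\sigma a_\sigma)_\sigma$ for each $a\in X$;
- threshold $4\sqrt n$ for $(w_\sigma x_\sigma)_\sigma$ for each $x\in\{\pm1\}^n$.

Its hypothesis holds because $Q+1+2^ne^{-n}\le h/16$. After negating $\zeta$ if necessary, at least $h/4$ of its coordinates equal $-1$.

Replace each $w_\sigma$ by $(1+\zeta_\sigma)w_\sigma$. This removes at least $h/4$ terms, and preserves both the norm and the values on $X$. It changes every other value by at most $4L\sqrt{n/h}$.

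Repeat until at most $m$ terms remain. The values of $h$ decrease geometrically, so the final polynomial $\widetilde G$ is uniformly within $O(L\sqrt{n/m})$ of $G$. For a suitable $m=O(Q+nL^2/\delta^2)$ this is at most $\delta/2$. Then $1-\widetilde G$ is the required polynomial. ∎

**Proof of Lemma 3.2.** We first guard the prefixes of the keys of some length $n_0$, and then extend to the whole keys. In Steps 1 and 2, $a^\nu$ denotes the prefix.

*Step 1: a prefix guard when $\ell\ge N^{1/10}$.* Take $n_0=\min(n,\ell)$, so that every polynomial in the prefix has degree at most $\ell$. Let $p=10d+30$, which is even. Give all coordinates of $\theta$ the common value

$$\theta=\min\big(N^{-1/5},\ p^{-1}\sqrt{n_0/Q}\big),$$

and put

$$F(x)=2^{-n_0}\sum_{\emptyset\ne\sigma\subseteq[n_0]}R_\sigma x_\sigma .$$

Call a quantity *negligible* if it is $O(e^{-c'n_0})$ for a constant $c'>0$. Since $n_0\ge N^{1/10}$ and $\theta\ge N^{-d}$, negligible quantities remain so after multiplication by fixed powers of $N$ or $1/\theta$.

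Let $\mathbf 1$ be the all-ones string. By (2), the variances of $F(\mathbf1)$ and $F(a^\nu)$ are at most $2^{-n_0}e^{n_0/4}$. So there is an event $\mathcal G$, whose complement has negligible probability, on which:

- the strings $\mathbf1,a^1,\dots,a^Q$ are distinct;
- $F(\mathbf1)-1$ and all the $F(a^\nu)-\theta$ are negligible.

To bound $F$ elsewhere, expand

$$\sum_xF(x)^p=2^{-n_0(p-1)}\sum R_{\sigma_1}\cdots R_{\sigma_p},$$

where the sum is over non-empty $\sigma_1,\dots,\sigma_p$ with empty symmetric difference. If $\sigma_1,\dots,\sigma_{p-1}$ are linearly independent over $\mathbb F_2$, the summand has expectation $(1+\theta^p)^Q$.

At most a fraction $2^{p-n_0}$ of the choices of $\sigma_1,\dots,\sigma_{p-1}$ are dependent. For these, Hölder's inequality bounds the expectation by

$$\mathbb ER_\sigma^p\le\cosh(p\theta)^Q\le e^{n_0/2}.$$

Their total contribution is negligible. Since $Q\theta^p\le1$, we obtain

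$$\mathbb E\sum_xF(x)^p\le1+Q\theta^p+Q^2\theta^{2p}+\text{negligible}.$$

Let $Y$ be the sum of $F(x)^p$ over $x\notin\{\mathbf1,a^1,\dots,a^Q\}$. All summands are non-negative. On $\mathcal G$, the excluded points contribute $1+Q\theta^p$ up to a negligible error. Therefore

$$\mathbb E[Y1_{\mathcal G}]\le Q^2\theta^{2p}+\text{negligible}.$$

Now $Q^2\theta^p\le N^{-6}$. By Markov's inequality, with probability at least $1-N^{-4}$ the event $\mathcal G$ holds and $|F|\le\theta/2$ at all points counted by $Y$.

Obtain $G$ from $F/\theta$ by resetting its value to $0$ at $\mathbf1$ and to $1$ at each $a^\nu$. The indicator of a point has norm $1$, and $\|F\|=F(\mathbf1)\le2$. Hence $\|G\|=O(1/\theta)$. Lemma A.1 with $\delta=1/2$ gives a prefix guard with $O(Q+n_0/\theta^2)=O(Q+N^{7/5})$ terms.

*Step 2: a prefix guard when $\ell<N^{1/10}$.* Take $n_0=\lceil N^{1/10}\rceil$, and work on the event that (3) holds for the prefixes. Put

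$$m_\nu(x)=\frac{x\cdot a^\nu}{n_0},\qquad\kappa_\nu(x)=m_\nu(x)^{2q}\,\frac{1+m_\nu(x)}2 .$$

By (3), there are coefficients $\alpha_\nu=1+O(N^{-9d})$ such that $G=\sum_\nu\alpha_\nu\kappa_\nu$ equals $1$ at every $a^\mu$.

The number $m_\nu(x)^q$ is the inner product of the unit vectors $(x/\sqrt{n_0})^{\otimes q}$ and $(a^\nu/\sqrt{n_0})^{\otimes q}$. By (3), the Gram matrix of the latter vectors has largest eigenvalue at most $1+N^{-9d}$. Hence

$$\sum_\nu m_\nu(x)^{2q}\le1+N^{-9d}\qquad\text{for all }x.$$

If $x$ is none of the $a^\nu$, every factor $(1+m_\nu(x))/2$ is at most $1-1/n_0$. Thus $G(x)\le1-1/(2n_0)$.

We can write $\kappa_\nu(x)=\sum_\sigma\pi_\sigma a^\nu_\sigma x_\sigma$, where $\pi$ is a probability vector independent of $\nu$. By Cauchy–Schwarz,

$$\|G\|^2\le\sum_\sigma\pi_\sigma\Big(\sum_\nu\alpha_\nu a^\nu_\sigma\Big)^2=\sum_\mu\alpha_\mu G(a^\mu)\le2Q .$$

Lemma A.1 gives a prefix guard of degree at most $2q+1$ with $O(Qn_0^3)$ terms. This is $O(QN/b)$, because $b\le N^{1/10}\ln(eN)$ in this case.

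*Step 3: doubling the prefix.* Suppose $\gamma$ guards the prefixes of length $m<n$. Put $m'=\min(2m,n)$, and write $x'$ for the first $m$ coordinates of $x$.

For $m<j\le m'$, take a table $g_j$ which maps the prefix of $a^\nu$ to $a^\nu_j$. This is allowed because the labels are independent of the prefixes. Take an interpolant $T$ whose value at the prefix of $a^\nu$ is $\sum_ja^\nu_jg_j$, with the tables evaluated at that prefix. Define

$$\gamma'(x)=\Lambda\gamma(x')+T(x')-\sum_{m<j\le m'}x_jg_j(x').$$

If $x'$ is the prefix of $a^\nu$, this equals $\sum_j(a^\nu_j-x_j)g_j(x')$. That sum is non-negative, and vanishes exactly when all $x_j=a_j^\nu$. For all other $x'$, we have $\gamma'(x)>0$ once $\Lambda$ is large enough. So $\gamma'$ guards the prefixes of length $m'$, and has degree at most $\ell+1$.

This step adds $O(Qm/\beta(m)+m\ln^2N)$ terms. Whenever it is needed we have $m\ge\ell$, so $m/\beta(m)=\Theta(u/\ln(eu))$ with $u=m/\ell$.

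The sum of $u/\ln(eu)$ along a doubling sequence in $[1,N/\ell]$ is $O(N/b)$, as one sees by splitting it at $\sqrt{N/\ell}$. The total number of terms is therefore $O(QN/b+N^{7/5})$. We used Lemma 3.1 at most $2N$ times, so the total failure probability is less than $N^{-2}$. ∎

### A.3 Proof of Theorem 2.1(i)

**Existence and size.** We may assume $1\le P\le cM<N^d$. With probability at least $1-1/N$, every pattern has class at most $s$.

After conditioning on the pattern coordinates outside $A$, the classes and labels of the memory levels are fixed, while their keys remain independent and uniform. In each search table, too, the labels are independent of the keys. We use $O(N\ln N)$ tables and interpolants and $O(\ln N)$ guards. By Lemmas 3.1 and 3.2, all of them exist with high probability.

Hoeffding's inequality also gives the following with high probability.

- **(G1)** List all the strings $\xi^\mu[U]$ and $u^\nu$. Given one member and at most three others, there are at least $0.12n$ coordinates at which the first differs from all the others. The same holds for the strings $\xi^\mu[V]$ and $v^\nu$.
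- **(G2)** $|\xi^\mu[A]\cdot\xi^\nu[A]|\le0.01|A|$ for $\mu\ne\nu$.

In (G1), each coordinate has the stated property with probability at least $1/8$, and there are only polynomially many choices of members.

Each block has at least $N/4$ neurons, so $\beta(n)\ge b/4$. A memory level with $Q$ patterns therefore has $O(QN/b+N^{7/5})$ terms. The search level has $O(PN/b+N^{7/5})$ terms, and the reset energy has $O(N)$.

Multiplying by a switch and a phase indicator increases the number of terms by a bounded factor and the degree by at most four. The change made for $k=N$ at most doubles the number of terms. So the network has degree at most $k$ and size

$$O\big(PN/b+N^{7/5}\ln N\big).$$

This is at most $M$ when $c$ is small. The rest of the proof is deterministic.

**Update rules.** The *mode* of a state is its first switch which is on. If all switches are off, the state is in *reset mode*. The polynomial $E_i$ does not involve neurons $1,\dots,i$, and activity does not depend on any switch. By the choice of $\lambda$, the following rules hold in mode $i$.

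- **(R1)** An earlier switch $j$ turns on exactly when level $j$ is active. In reset mode, this applies to all switches.
- **(R2)** Switch $i$ turns off exactly when level $i$ is inactive.
- **(R3)** A later neuron flips if this lowers $E_i$, and does not flip if this raises $E_i$. If $E_i$ is unchanged, the later summands of (1) decide.

In reset mode, the neurons other than switches follow $E_{\rm reset}$. Flipping such a neuron always changes $E_{\rm reset}$, and flipping switch $j$ always changes $t_jE_j$. So no local field is ever zero, and the convention for ties plays no role.

**Active memory modes.** Suppose the mode is $i\le s$ and level $i$ is active. Then $x[A]=\xi^\mu[A]$ for a pattern of class $i$, and neurons $1,\dots,i$ agree with $\xi^\mu$.

By (G2), no earlier level is active, and any flip in $A$ makes level $i$ inactive. So none of these neurons can flip. Every other neuron flips exactly when it disagrees with $\xi^\mu$, because $g_{ij}$ has the sign of $\xi_j^\mu$. Thus the network ends at $\xi^\mu$ in any order, and $\xi^\mu$ is stable.

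**Active search mode.** Write $\mathrm{test}(\nu)$ for the test phase at address $\nu$, and similarly for the other phases. Whenever they appear in an active row of Table 2, $|D|\le3.1$ and $|D_U|,|D_V|\le1.1$. Consequently, $E_{s+1}+40\nu$ lies:

- in $[-5,5]$ in test, write and copy;
- at $-10$ in hold;
- in $[-22,-18]$ in step.

In particular, $E_{s+1}<0$ at all active states, as required in (1).

By (R3) and (G1), the block holding the current address cannot change. Neither can $A$, except in the write phase, since any flip would make $\omega>0$. The remaining possible flips in the blocks are listed in Table 3. Moves towards $u^0$ or $v^0$ arise because $E_{s+1}$ ignores that block in that phase, so $E_{\rm reset}$ decides.

*Table 3: Flips in the blocks while the search level is active.*

| Phase | Flips |
|---|---|
| test$(\nu)$ | $x[V]$ moves towards $v^0$ |
| write$(\nu)$ | $x[A]$ moves towards $\xi^\nu[A]$, and $x[V]$ towards $v^0$ |
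| copy$(\nu)$ | $x[V]$ moves towards $v^\nu$ |
| hold$(\nu)$ | $x[U]$ moves towards $u^0$ |
| step$(\nu)$ | $x[U]$ moves towards $u^{\nu+1}$ |

Under single flips of $z$, the five phases form the cycle test–copy–hold–step–test, with write adjacent only to test. The following changes of phase lower the energy.

1. From test$(\nu)$ to write$(\nu)$ if $D>0$, and to copy$(\nu)$ if $D<0$. Note that $D>0$ whenever $\nu=P$. In either case, the other of these two moves does not lower the energy.
2. From copy$(\nu)$ to hold$(\nu)$, if $x[V]=v^\nu$.
3. From hold$(\nu)$ to step$(\nu)$.
4. From step$(\nu)$ to test$(\nu+1)$, if $x[U]=u^{\nu+1}$.

**No spurious states.** Consider a stable state.

It is not in reset mode. There, either some flip lowers $E_{\rm reset}$, or $E_{\rm reset}=0$. In the latter case the search level is active, and (R1) applies.

By (R2), the level of its mode is active. Suppose this is the search level. In test, copy, hold and step, either Table 3 or moves 1–4 supply a flip. In write$(\nu)$, either a neuron of $A$ can flip, or $x[A]=\xi^\nu[A]$ and a memory switch can turn on.

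So a stable state is in an active memory mode, and is therefore a pattern.

**Recall, first stage.** Start within distance $N/30$ of $\xi^\mu$. By (G1) and (G2), at any state within distance $0.11n$ of $\xi^\mu$, the search level is inactive and the only memory key which can occur is $\xi^\mu[A]$.

We show that the network reaches an active memory mode or reset mode within $3(s+1)$ flips. Since $N/30+3(s+1)\le0.11n$, it is then still within that distance of $\xi^\mu$.

In the cyclic order, the switches are updated first. By (R1) and (R2), as long as all earlier switches are off, switch $i$ is on after its update exactly when level $i$ is active. This proves the claim.

For $k=N$ and an arbitrary order, suppose the network is in an inactive mode $i$. Each flip of a later neuron changes $o_i$, and a flip from $o_i=0$ is accepted only if it activates level $i$. So at most two such flips occur before the level becomes active or the mode changes. A change of mode either enters an earlier, active mode or moves to a later mode. There are $s+1$ levels, which proves the claim.

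If an active memory mode is reached, the network ends at $\xi^\mu$. It remains to treat reset mode. From here on, the order is arbitrary.

**Recall, second stage.** We follow the run until a memory switch turns on. This must eventually happen, since every stable state is in a memory mode. Until then, the run consists of a period in reset mode, possibly followed by a period in active search mode.

We use the following consequence of (G1).

> **(G3)** Suppose $x[U]$ starts within distance $0.11n$ of one member of the list in (G1), and then moves only towards at most two other members. Then it never equals a member other than these. The same holds for $x[V]$.

Indeed, any further member differs from all of them in at least $0.12n$ coordinates. At one of those coordinates, $x[U]$ starts with their common value, and this coordinate never flips.

In reset mode, $x[U]$ moves towards $u^0$ and $x[V]$ moves towards $v^0$. By (G3), the search level can become active only in step$(0)$. At most one neuron flips in each group of $A$. So from the start of reset mode until the write phase,

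$$\operatorname{dist}(x[A],\xi^\mu[A])\le0.11n+\lceil|A|/20\rceil\le0.17|A|. \tag{4}$$

We claim that the search visits

$$\mathrm{step}(0),\ \mathrm{test}(1),\ \mathrm{copy}(1),\ \mathrm{hold}(1),\ \mathrm{step}(1),\ \mathrm{test}(2),\ \dots$$

in this order, until it meets a test with $D>0$. We argue by induction along this sequence, using Table 3 and (G3).

- In step$(0)$, the only addresses $x[U]$ can equal are $u^0$ and $u^1$.
- In test$(\nu)$, the only addresses $x[V]$ can equal are $v^{\nu-1}$ and $v^0$. In copy$(\nu)$, it can also equal $v^\nu$.
- In hold$(\nu)$, the only addresses $x[U]$ can equal are $u^\nu$ and $u^0$. In step$(\nu)$, it can also equal $u^{\nu+1}$.

A return from copy to test reverses move 1 and raises the energy. By the ranges of $E_{s+1}$ listed above, every remaining change of phase, apart from moves 1–4, either raises the energy or leaves the level inactive. This proves the claim.

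By (4) and (G2), the normalised overlap of $x[A]$ with $\xi^\mu[A]$ is at least $0.66$. Its overlap with any other $\xi^\nu[A]$ is at most $0.35$. Tables are accurate to within $0.1$, and $\vartheta_0\in(0.46,0.55)$. Hence $D<0$ in test$(\nu)$ for every $\nu<\mu$, and $D>0$ in test$(\mu)$.

The only write phase which can be reached is therefore write$(\mu)$. There, $x[A]$ moves towards $\xi^\mu[A]$ and $D$ increases, so the network cannot return to test.

Thus (4) holds throughout the second stage. By (G2), when a memory switch turns on we must have $x[A]=\xi^\mu[A]$. The network is then in an active memory mode, and ends at $\xi^\mu$.

Finally, the first stage uses $O(s)$ flips. After it, the run visits $O(P)$ modes and phases, and each neuron flips at most once during each visit. The total number of flips is $O(NP)$. ∎
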